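# The Exact Price of Lipschitz Least Squares under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over Lipschitz functions minimizes a global criterion and is never told where its predictions will be used. We determine how much this costs. For a training design of $n$ points in $\mathbb R^d$ and a test distribution, we divide the root mean squared error of least squares by the minimax error for that same pair, and take the worst ratio over all pairs. Suppose the constraint exceeds the Lipschitz constant of the target by a fixed factor. Whatever the factor, the ratio has exact order $1$ for $d=1$, $\sqrt{\log n}$ for $d=2$, and $n^{1/2-1/d}$ for $d\ge3$. If the two constants coincide, the order is $1$ for $d=1$ and $\sqrt n$ for every $d\ge2$. The main upper bound is a pointwise comparison with nearest neighbor rules. It holds for every design and extends to metric spaces. Earlier design-adaptive guarantees were confined to doubling designs on an interval.

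## 1 Introduction

Predictors are often trained on one population and deployed on another. A small average error on the training population then says little, since the test points may fall where data are scarce. What is needed is accuracy at each point in proportion to the data available near it. Nearest neighbor rules achieve this when the number of neighbors is chosen locally. Empirical risk minimization has no explicit mechanism of this kind.

Schmidt-Hieber and Zamolodtchikov (2024) found that least squares over Lipschitz functions can nevertheless adapt to the local amount of data. Their theorem has three restrictions. The covariate is one-dimensional, its law is locally doubling, and there is *slack*: the Lipschitz constant of the target is strictly below the constraint. Recent multivariate results give a single rate for the whole domain. To our knowledge it has remained open whether local adaptation holds on general designs beyond one dimension, and how badly it can fail.

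We settle both questions. Our contributions are:

- **A pointwise bound for every design.** With slack, the error at every point $x$ is at most a constant times $\min_k\{Lr_k(x)+\sigma\sqrt{\log n/k}+\sigma k^{-1/d}\}$, where $r_k(x)$ is the distance to the $k$th nearest design point. In the plane, least squares therefore matches the best nearest neighbor bound at all points at once, up to $\sqrt{\log n}$.
- **Matching lower bounds for any slack.** The factor $\sqrt{\log n}$ in the plane and the term $k^{-1/d}$ in higher dimension are both necessary. This holds however small the Lipschitz constant of the target is, as a fixed fraction of the constraint.
- **The role of slack.** On the line it can be dropped. In every higher dimension, dropping it can leave an error of constant order at a point that carries half of the observations.

### 1.1 Related Work

Learning with Lipschitz functions on metric spaces was developed by von Luxburg and Bousquet (2004) and Gottlieb et al. (2017). That least squares can be suboptimal over large classes goes back to Birgé and Massart (1993). Kur et al. (2024) proved this for convex regression.

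The closest works are Schmidt-Hieber and Zamolodtchikov (2024) and two recent preprints. The first, arXiv:2612.09358, shows that Lipschitz least squares with slack attains the minimax sup-norm rate for $d\le2$. For $d\ge3$ and small slack it finds the slower rate $n^{-1/(2d)}$. The second, arXiv:2612.35456, determines the worst-case prediction risk and finds it minimax only for $d=1$.

For local estimators, design-dependent rates are well studied (Gaïffas, 2005; Kpotufe and Martinet, 2021; Pathak et al., 2022). Ma et al. (2023) show that constrained least squares over a kernel class can be suboptimal under covariate shift. Our benchmark balances the neighbor radius against the averaged noise at each point. Rules of this form appear in Kpotufe (2011), Anava and Levy (2016) and Arya (2025).

Several ideas in the proofs have earlier sources. Perturbing a fit along level sets is classical in isotonic regression (Robertson et al., 1988), and Schmidt-Hieber and Zamolodtchikov use slack to make a perturbation local. Our noise estimates follow Dudley (1969) and Bobkov and Ledoux (2021). Bounding the error from below by showing that functions near the target fit noise poorly follows Chatterjee (2014) and Kur and Rakhlin (2021). The example without slack embeds the failure of tree-order estimation found by Lee (1988).

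## 2 Setup

We observe
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The design $X_1,\dots,X_n\in\mathbb R^d$ is fixed and may contain repeated points. Random designs are covered by conditioning. Let $\mathrm{Lip}(L)$ be the class of all real $L$-Lipschitz functions.

**Assumption 1 (Gaussian noise).** The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables.

**Assumption 2 (Lipschitz target).** For some $\kappa\in(0,1]$, $f_0\in\mathrm{Lip}(\kappa L)$. We call $\delta=1-\kappa$ the slack.

Our main upper bound also holds in general metric spaces, whose distance we still write as $|x-y|$. There we need a notion of dimension.

**Assumption 3 (Packing dimension).** There are $A\ge1$ and $s>0$ such that, for all $R\ge w>0$, a ball of radius $R$ centered at a design point contains at most $A(R/w)^s$ design points at mutual distances greater than $w$.

**Remark 1.** Every design in $\mathbb R^d$ satisfies Assumption 3 with $s=d$ and $A=3^d$, by comparing volumes.

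The least squares estimator is any measurable choice of
$$\hat f\in\arg\min_{f\in\mathrm{Lip}(L)}\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
Its values at the design points are unique. For a test distribution $Q$ with bounded support, define
$$\mathcal R_{\rm LS}(Q)=\sup_{f_0\in\mathrm{Lip}(\kappa L)}\mathbb E\!\int(\hat f-f_0)^2\,dQ,\qquad
\mathcal R^*(Q)=\inf_{\tilde f}\sup_{f_0\in\mathrm{Lip}(\kappa L)}\mathbb E\!\int(\tilde f-f_0)^2\,dQ .$$
The estimator $\tilde f$ may depend on $Q$, $\kappa$, $L$ and $\sigma$. The **price of least squares** is
$$\rho_n(d,\kappa)=\sup\sqrt{\mathcal R_{\rm LS}(Q)/\mathcal R^*(Q)} .$$
The supremum runs over designs of at most $n$ points in $\mathbb R^d$, over $Q$, over $L,\sigma>0$, and over the choice of minimizer.

**Notation.** We write $g=\hat f-f_0$ and $g_i=g(X_i)$. The function $g$ is $2L$-Lipschitz. The distance from $x$ to its $k$th nearest design point, counted with multiplicity, is $r_k(x)$. Balls $B(x,r)$ are closed. For an index set $S$, $\operatorname{diam}S$ is the diameter of $\{X_i:i\in S\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$ and $\kappa$. We use freely that a Lipschitz function on a subset extends to the whole space with the same constant.

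## 3 Least Squares and the Nearest Neighbor Benchmark

The average of the $k$ responses nearest to $x$ has bias at most $\kappa Lr_k(x)$ and standard deviation $\sigma/\sqrt k$. Choosing $k$ separately at each point gives root mean squared error at most
$$b(x)=\min_{1\le k\le n}\Big\{\kappa L\,r_k(x)+\frac{\sigma}{\sqrt k}\Big\}.$$
No estimator does better by more than a constant factor. Appendix A proves this by a standard hypercube argument.

**Lemma 1.** For every design in $\mathbb R^d$ and every $Q$,
$$c_d\int b^2\,dQ\le\mathcal R^*(Q)\le\int b^2\,dQ .$$

Least squares does not average over prescribed neighborhoods. It does satisfy a family of averaging inequalities, in which the weights may depend on the data.

**Lemma 2.** Under Assumption 2, in any metric space, let $\varphi$ be a function such that for all $i,j$,
$$g_j-g_i\ge\delta L|X_j-X_i|\quad\Longrightarrow\quad\varphi(X_j)\ge\varphi(X_i).\tag{1}$$
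Then $\sum_ig_i\varphi(X_i)\le\sum_i\varepsilon_i\varphi(X_i)$.

*Proof.* Suppose $\hat f(X_j)-\hat f(X_i)=L|X_j-X_i|$. Assumption 2 gives the premise of (1), so subtracting $t\varphi$ from $\hat f$, with $t>0$, does not increase this difference. The finitely many other constraints hold strictly. Hence $\hat f-t\varphi$ is $L$-Lipschitz on the design for small $t>0$. The derivative of its loss at $t=0$ is $2\sum_i(\varepsilon_i-g_i)\varphi(X_i)$, which must be nonnegative. ∎

## 4 Minimax Analysis of the Risk

We first bound the error at a point. We then compare with Lemma 1 and state the matching lower bounds.

### 4.1 Pointwise bounds

For $\alpha\in(0,1)$, let $\Lambda=\log(en/\alpha)$ and
$$\psi(k)=\begin{cases}\sqrt{\Lambda/k}&\text{if }s<2,\text{ or if }s=2\text{ and the design lies in }\mathbb R^2,\\ \Lambda/\sqrt k&\text{if }s=2\text{ otherwise},\\ \max\{\sqrt{\Lambda/k},\,k^{-1/s}\}&\text{if }s>2.\end{cases}$$

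**Theorem 1.** Under Assumptions 1 and 3, there is an event of probability at least $1-\alpha$ on which the following holds. For all $L>0$, $\delta\in(0,1)$ and $f_0\in\mathrm{Lip}((1-\delta)L)$, every minimizer $\hat f$ satisfies, at every point $x$,
$$|\hat f(x)-f_0(x)|\le\min_{1\le k\le n}\big\{4L\,r_k(x)+C\delta^{-s}\sigma\,\psi(k)\big\}.$$
The constant $C$ depends only on $A$ and $s$.

*Proof sketch for Theorem 1.* Take $L=\sigma=1$. Consider sets of design points on which the error is at least the diameter of the set. Choose one, of size $k$ and minimal error $u$, that maximizes $u/\psi(k)$. Slack lets us build a weight satisfying (1) that equals one on this set and vanishes wherever the error is small relative to the distance from it. Lemma 2 bounds $ku$ by the weighted noise.

We split the weighted noise over cells of diameter about $2^ju$, $j\ge0$. Each cell that contributes was a candidate in the maximization, so it cannot hold many points. This replaces a doubling assumption on the design. The contributions decay geometrically in $j$ and sum to at most $C\delta^{-s}k\psi(k)$. Appendix B gives the full proof.

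The next result needs no slack.

**Theorem 2.** Under Assumptions 1 and 2, for every design, point $x$ and $k\le n$,
$$\big(\mathbb E\,g(x)^2\big)^{1/2}\le2L\,r_k(x)+\begin{cases}9\sigma/\sqrt k,&d=1,\\ \sigma\sqrt{n/k},&d\ge2.\end{cases}$$

### 4.2 The exact price

**Theorem 3.** Fix $d\ge1$ and $\kappa\in(0,1]$. For $n\ge2$, the price $\rho_n(d,\kappa)$ is bounded above and below by constant multiples of the following quantities.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $0<\kappa<1$ | $1$ | $\sqrt{\log n}$ | $n^{1/2-1/d}$ |
| $\kappa=1$ | $1$ | $\sqrt n$ | $\sqrt n$ |

*Proof of the upper bounds.* Fix $x$, and let $k$ attain the minimum in $b(x)$. For $\kappa<1$ and $d\ge2$, integrating the tail bound of Theorem 1 gives
$$\big(\mathbb E\,g(x)^2\big)^{1/2}\lesssim Lr_k(x)+\frac{\sigma}{\sqrt k}\big(\sqrt{\log n}+k^{1/2-1/d}\big)\lesssim\big(\sqrt{\log n}+n^{1/2-1/d}\big)\,b(x).$$
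Theorem 2 bounds the same quantity by a multiple of $b(x)$ when $d=1$, and by a multiple of $\sqrt n\,b(x)$ for every $d$. Square, integrate against $Q$, and apply Lemma 1. ∎

The lower bounds are proved in Appendix C. For $\kappa<1$, the design consists of a few heavily replicated test points surrounded by a cloud of further points. Following the target reduces a Lipschitz function's ability to fit the noise on the cloud. Least squares prefers to fit that noise, and gives up accuracy at the test points.

**Remark 2 (Comparison with Previous Work).** Theorem 1 removes the doubling assumption of Schmidt-Hieber and Zamolodtchikov (2024) and holds in every dimension. For an evenly spread design, $r_k\lesssim(k/n)^{1/d}$, and it gives $(\log n/n)^{1/4}$ for $d=2$ and $n^{-1/(2d)}$ for $d\ge3$. These are the sup-norm rates of arXiv:2612.09358. On such a design with $d\ge3$, least squares loses a factor $n^{(d-2)/(2d(d+2))}$ against the minimax rate $n^{-1/(d+2)}$. Theorem 3 shows that the worst loss under covariate shift is exactly the $(d+2)$th power of this factor, and that no fixed amount of slack reduces it.

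## 5 Examples

**Setting 1: an arbitrary random design.** Let the $X_i$ be independent draws from any probability measure $P$ on $[0,1]^d$, independent of the noise. Take $L=\sigma=1$ and $n\ge3$, and put
$$t_n(x)=\inf\big\{t>0:\ nP(B(x,t))\ge\max(t^{-2}\log n,\ t^{-d})\big\}.$$
For $d\le2$ the first term in the maximum is the relevant one. It gives the local rate that Schmidt-Hieber and Zamolodtchikov obtain on the interval.

**Corollary 1.** If $\kappa<1$, then with probability at least $1-2/n$, $|\hat f(x)-f_0(x)|\lesssim t_n(x)$ for all $x\in[0,1]^d$.

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $1-1/n$, every ball $B$ with $nP(B)\ge C_d\log n$ contains at least $nP(B)/2$ design points. Apply Theorem 1 with $\alpha=1/n$.

The infimum $t=t_n(x)$ is attained, by right continuity. If $t\le C_d^{-1/2}$, let $k$ be the number of design points in $B(x,t)$. Then $r_k(x)\le t$ and $\psi(k)\lesssim t$. Otherwise $k=n$ gives an error $\lesssim1\lesssim t$. ∎

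**Setting 2: data on a curve.** A design on a bi-Lipschitz image of an interval satisfies Assumption 3 with $s=1$ and with $A$ depending only on the distortion. Theorem 1 then gives the nearest neighbor bound, up to $\sqrt\Lambda$, in any ambient dimension. This includes test points off the curve.

**Setting 3: a mild shift.** In the hard instances for $\kappa<1$, the test distribution has density at most $2$ with respect to the empirical distribution of the design. A bounded likelihood ratio therefore does not improve the first row of Theorem 3.

## 6 Conclusion

We have determined the price of Lipschitz least squares under arbitrary covariate shift, up to constants, for every dimension and every fixed slack. The price is constant on the line, $\sqrt{\log n}$ in the plane with slack, and polynomial in all other cases.

Several questions remain. We have not optimized the dependence on $\kappa$, so the transition between the two rows of Theorem 3 is open. The lower bounds concern the worst design, and a sharp description of the error on each individual design in dimension $d\ge3$ is also open. Other losses and heavy-tailed noise are further directions.

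### Broader Impact Statement

This work is theoretical. It shows that a globally fitted model can be inaccurate on a well-sampled subpopulation because of data collected elsewhere, which supports validating models on the population where they will be used.

## A Proof for the Benchmark

*Proof of Lemma 1.* The upper bound was shown in Section 3. For the lower bound, rescale so that $\kappa L=\sigma=1$. Then $b$ is positive and $1$-Lipschitz. If $B(x,b(x)/2)$ contains $k\ge1$ design points, then $b(x)\le b(x)/2+k^{-1/2}$. So this ball contains at most $4/b(x)^2$ design points.

Choose a maximal family of disjoint balls $B(x_j,b_j/20)$, where $b_j=b(x_j)$. The family is countable. By maximality, each $x$ has an index $j$ with
$$|x-x_j|\le\frac{b(x)+b_j}{20}\le\frac{2b_j+|x-x_j|}{20}.$$
Hence the balls $B_j=B(x_j,b_j/4)$ cover $\mathbb R^d$. Since $b\le5b_j/4$ on $B_j$, we get $\sum_jb_j^2Q(B_j)\ge\frac{16}{25}\int b^2dQ$.

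If $B(x_i,b_i/2)$ meets $B(x_j,b_j/2)$, then $b_i/b_j\in[1/3,3]$ and $|x_i-x_j|\le2b_j$. By comparing volumes, each of these balls meets at most $C_d$ others. Greedy coloring therefore gives a finite index set $\mathcal J$ whose balls $B(x_j,b_j/2)$ are disjoint and which satisfies $\sum_{j\in\mathcal J}b_j^2Q(B_j)\ge c_d'\int b^2dQ$.

For $\tau\in\{0,1\}^{\mathcal J}$, let
$$f_\tau(x)=\max_{j\in\mathcal J}\ \tau_j\,(b_j/2-|x-x_j|)_+ .$$
This function is $1$-Lipschitz. Flipping $\tau_j$ changes it by at least $b_j/4$ on $B_j$. It changes the mean vector of the responses by at most $1$ in Euclidean norm, so the two laws are within total variation $1/2$. For uniformly random $\tau$, the two-point bound shows that any estimator has mean squared error at least $b_j^2/128$ at each $x\in B_j$. Integrate against $Q$. ∎

## B Proofs for the Upper Bounds

### B.1 The noise event

Take $\sigma=1$. For a nonempty index set $S$, let
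$$\Xi(S)=\sup_\varphi\Big|\sum_{i\in S}\varepsilon_i\varphi(X_i)\Big| .$$
The supremum is over functions on $\{X_i:i\in S\}$ with values in $[0,1]$ and Lipschitz constant at most $1/\operatorname{diam}S$.

**Lemma 3.** Let $N=|S|$. Under Assumption 3, $\mathbb E\,\Xi(S)$ is at most $C\sqrt N$ if $s<2$, $C\sqrt N\log(eN)$ if $s=2$, and $CN^{1-1/s}$ if $s>2$, where $C=C(A,s)$. For points in $\mathbb R^2$ it is at most $C\sqrt{N\log(eN)}$ with an absolute constant $C$.

*Proof.* The case of diameter zero is immediate. Otherwise rescale to diameter one.

*General case.* Let $T_l$ be a maximal subset of the points with mutual distances greater than $2^{-l}$. Then $|T_l|\le A2^{ls}$ and $|T_0|=1$. Link each $X_i$ to a nearest point of $T_J$, and each point of $T_l$ to a nearest point of $T_{l-1}$. Telescope $\varphi$ along these links.

A link leaving $y\in T_l$ has an increment of at most $2^{1-l}$. This increment multiplies the sum of the $\varepsilon_i$ whose chains pass through $y$ at level $l$. By Cauchy–Schwarz, the expected absolute values of these sums total at most $\sqrt{|T_l|N}$. Thus
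$$\mathbb E\,\Xi(S)\le\sqrt N+2^{-J}N+\sum_{l=1}^J2^{1-l}\sqrt{A2^{ls}N}.$$
Let $J\to\infty$ if $s<2$. Otherwise take $J=\lceil s^{-1}\log_2N\rceil$.

*Planar case.* Place one of the points at the origin, and extend $\varphi$ by $z\mapsto\max_{i\in S}(\varphi(X_i)-|z-X_i|)_+$. The extension is $1$-Lipschitz, takes values in $[0,1]$, and vanishes outside $B(0,2)$. Periodize it from $[-\pi,\pi]^2$. By Parseval's identity, its Fourier coefficients satisfy $\sum_{p\in\mathbb Z^2}(1+|p|^2)|c_p|^2\le2$.

Convolution with a centered Gaussian of covariance $N^{-1}I$ changes $\varphi$ by at most $\sqrt{2/N}$ and multiplies $c_p$ by $e^{-|p|^2/(2N)}$. By Cauchy–Schwarz,
$$\Xi(S)\le\sqrt{\frac2N}\sum_{j\in S}|\varepsilon_j|+\Bigg(2\sum_{p\in\mathbb Z^2}\frac{e^{-|p|^2/N}}{1+|p|^2}\Big|\sum_{j\in S}\varepsilon_je^{\mathrm ip\cdot X_j}\Big|^2\Bigg)^{1/2}.$$
Each squared modulus has mean $N$, and the weights sum to at most $C\log(eN)$. Jensen's inequality finishes the proof. ∎

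For $w>0$, define a partition $\mathcal P_w$ of $\{1,\dots,n\}$ as follows. Take the first unassigned index as a center, put all unassigned indices within distance $w$ of it in its cell, and repeat. Cells have diameter at most $2w$, and centers are more than $w$ apart.

The partition depends on $w$ only through the set of pairs at distance at most $w$. So at most $n^3$ distinct cells occur as $w$ varies. Also, $\Xi(S)$ is a $\sqrt{|S|}$-Lipschitz function of the noise. Lemma 3, Gaussian concentration and a union bound give $C_0=C_0(A,s)$ such that
$$\mathcal E=\big\{\Xi(S)\le C_0|S|\,\psi(|S|)\ \text{ for all }w>0\text{ and }S\in\mathcal P_w\big\}$$
has probability at least $1-\alpha$. This event does not involve $f_0$. It is unchanged by rescaling the metric or reversing the sign of the noise.

**Lemma 4.** Let $\bar s=\max(s,2)$. If $\psi(N)\ge t\psi(k)$ for some $t>0$, then
$$N\psi(N)\le\max(t^{-1},t^{1-\bar s})\,k\psi(k).$$

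*Proof.* Write the square-root term of $\psi(k)$ as $\sqrt{\Lambda'/k}$, where $\Lambda'$ is $\Lambda$ or $\Lambda^2$. If $\psi(N)=\sqrt{\Lambda'/N}$, then $N\psi(N)=\Lambda'/\psi(N)\le k\psi(k)/t$, because $\Lambda'\le k\psi(k)^2$. Otherwise $s>2$ and $\psi(N)=N^{-1/s}$. Then $N\psi(N)=\psi(N)^{1-s}\le t^{1-s}k\psi(k)$, because $\psi(k)^{-s}\le k$. ∎

### B.2 Proof of Theorem 1

Rescale the responses and the metric so that $\sigma=L=1$, and work on $\mathcal E$. By symmetry it suffices to bound $g$ from above.

Call a nonempty index set $S$ *eligible* if $u(S):=\min_{i\in S}g_i$ is positive and at least $\operatorname{diam}S$. We claim that
$$u(S)\le C\delta^{-s}\psi(|S|)\quad\text{for every eligible }S.\tag{2}$$
This implies the theorem. If $g(x)>4r_k(x)$, the set $S$ of $k$ nearest neighbors of $x$ has
$$u(S)\ge g(x)-2r_k(x)>2r_k(x)\ge\operatorname{diam}S .$$
So $S$ is eligible, and $g(x)\le2r_k(x)+C\delta^{-s}\psi(k)$.

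**Step 1: an extremal set.** We may assume that an eligible set exists. Let $S_*$ maximize $u(S)/\psi(|S|)$ over eligible sets. Put $u=u(S_*)$ and $k=|S_*|$, and let $x_*$ be one of its points. It suffices to prove (2) for $S_*$.

**Step 2: the weight.** Define
$$D(z)=\max\{u,\ \delta|z-x_*|\},\qquad\varphi(z)=\min\Big\{1,\Big(\frac{2g(z)}{D(z)}-1\Big)_+\Big\}.$$
We check (1). Let $e=\delta|X_j-X_i|$ and suppose $g_j\ge g_i+e$. If $g_i\le0$, then $\varphi(X_i)=0$. Otherwise, since $D$ is $\delta$-Lipschitz,
$$\frac{g_j}{D(X_j)}\ge\frac{g_i+e}{D(X_i)+e}\ge\min\Big\{1,\frac{g_i}{D(X_i)}\Big\}.$$
In both cases $\varphi(X_j)\ge\varphi(X_i)$.

On $S_*$ we have $D=u\le g$, so $\varphi=1$. Wherever $\varphi>0$ we have $g>D/2>0$. Lemma 2 therefore gives
$$ku\le\sum_i\varepsilon_i\varphi(X_i).\tag{3}$$
Moreover, $\varphi=2\tilde g/D-1$, where $\tilde g$ is the median of $D/2$, $g$ and $D$. The function $\tilde g$ is $2$-Lipschitz and $0<\tilde g\le D$. It follows that
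$$|\varphi(z)-\varphi(z')|\le\frac{6|z-z'|}{D(z)}\quad\text{for all }z,z'.\tag{4}$$

**Step 3: splitting by scale.** Let $v_j=2^ju$ for $j\ge0$. Let $\theta_j$ be the piecewise linear hat function that equals $1$ at $v_j$ and vanishes outside $(v_j/2,2v_j)$. These functions sum to one on $[u,\infty)$. Hence $\varphi=\sum_{j\ge0}\varphi_j$, where $\varphi_j=\varphi\cdot\theta_j(D)$.

Each $\varphi_j$ takes values in $[0,1]$. By (4), its Lipschitz constant is at most $12/v_j+2/v_j=14/v_j$.

At scale $j$ use the partition $\mathcal P_w$ with $w=v_j/32$. Its cells have diameter at most $v_j/16$, so each cell $S$ satisfies
$$\Big|\sum_{i\in S}\varepsilon_i\varphi_j(X_i)\Big|\le\Xi(S)\le C_0|S|\psi(|S|).\tag{5}$$
Call a cell *active* if $\varphi_j$ is positive at one of its points. Such a point is within $2v_j/\delta$ of $x_*$. The centers of active cells are thus within $65w/\delta$ of $x_*$. By Assumption 3, there are at most $A(65/\delta)^s$ active cells at scale $j$.

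**Step 4: active cells hold few points.** At a point where $\varphi_j>0$, we have $g>D/2>v_j/4$. Since $g$ is $2$-Lipschitz, an active cell $S$ has $u(S)\ge v_j/8$, and so it is eligible. The choice of $S_*$ gives
$$\psi(|S|)\ge\frac{u(S)}{u}\,\psi(k)\ge2^{j-3}\psi(k).$$
Combining (3), (5) and Lemma 4,
$$ku\le C_0A\Big(\frac{65}{\delta}\Big)^sk\psi(k)\sum_{j\ge0}\max\big\{2^{3-j},\,2^{(3-j)(\bar s-1)}\big\}.$$
The series converges, which proves (2). ∎

### B.3 Proof of Theorem 2

Let $I_0=\{i:|X_i-x|\le r_k(x)\}$ and $u=\min_{i\in I_0}g_i$. Then $|I_0|\ge k$ and $g(x)\le2Lr_k(x)+u$.

In any dimension, the indicator of $\{g\ge u\}$ satisfies (1). By Lemma 2, $u$ is at most the average noise over a set of at least $k$ indices. Hence $u\le\|\varepsilon\|_2/\sqrt k$. The same argument applies to $-g$, and $\mathbb E\|\varepsilon\|_2^2=n\sigma^2$. This proves the bound for $d\ge2$.

For $d=1$, sort the design. Let $I$ be the largest run of consecutive indices that contains $I_0$ and on which $g_i\ge u$. If $i\in I$ is adjacent to $j\notin I$, then $g_j<g_i$, so $\hat f(X_j)-\hat f(X_i)<L|X_j-X_i|$.

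On the line, the constraints between adjacent points imply all the others. We may therefore lower $\hat f$ slightly on $I$ and remain feasible. Optimality gives $\sum_{i\in I}g_i\le\sum_{i\in I}\varepsilon_i$. Together with the same argument for $-g$, this yields
$$|g(x)|\le2Lr_k(x)+\max_{\text{runs }I\supseteq I_0}\frac1{|I|}\Big|\sum_{i\in I}\varepsilon_i\Big| .$$

Let $\Sigma_a^-$ and $\Sigma_a^+$ be the sums of the first $a$ noise variables to the left and to the right of $I_0$. The maximum is at most
$$\frac1{|I_0|}\Big|\sum_{i\in I_0}\varepsilon_i\Big|+\max_a\frac{|\Sigma_a^-|}{k+a}+\max_a\frac{|\Sigma_a^+|}{k+a}.$$
Split the range of $a$ according to $2^jk\le k+a<2^{j+1}k$. Doob's inequality gives
$$\mathbb E\max_a\frac{(\Sigma_a^\pm)^2}{(k+a)^2}\le\sum_{j\ge0}\frac{4\sigma^2\,2^{j+1}k}{4^jk^2}=\frac{16\sigma^2}{k}.$$
The $L^2$ norms of the three terms sum to at most $9\sigma/\sqrt k$. ∎

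## C Proofs for the Lower Bounds

We always have $\rho_n\ge1$. This settles $d=1$ and lets us assume that $n$ is large. Throughout this appendix, $L=\sigma=1$. In Sections C.1–C.3, $\kappa\in(0,1)$ is fixed.

### C.1 Reduction to rigid clouds

A *cloud* is a list $Z=(z_1,\dots,z_m)$ of points. Attach independent standard Gaussians $\varepsilon_i$ to them, and let $\xi_i=\varepsilon_i-\bar\varepsilon$, where $\bar\varepsilon$ is their average. For $F\in\mathrm{Lip}(\kappa)$ and $\eta>0$, define
$$W(Z)=\max_{h\in\mathrm{Lip}(1)}\sum_i\xi_ih(z_i),\qquad
W_\eta(Z,F)=\max_{\substack{h\in\mathrm{Lip}(1)\\ \max_i|h(z_i)-F(z_i)|\le\eta}}\ \sum_i\xi_ih(z_i).$$

**Definition 1.** A cloud of $m$ points in $[0,1]^d$ is *$(\eta,\omega)$-rigid* if some $F\in\mathrm{Lip}(\kappa)$ satisfies $\mathbb E[W(Z)-W_\eta(Z,F)]\ge\omega\sqrt m$.

**Lemma 5.** For each $\eta>0$ there are $K,\omega_0,c>0$, depending only on $d$ and $\eta$, with the following property. If an $(\eta,\omega)$-rigid cloud exists with $\omega\ge\omega_0$ and $m\le n/(K+1)$ points, then $\rho_n(d,\kappa)\ge c\omega$.

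*Proof.* Fix an $(\eta/4)$-net of $[0,1]^d$ consisting of $K$ points of the cube, called anchors. Form a list $y_1,\dots,y_T$ of $T=(K+1)m$ points in $K+1$ groups: the cloud, and $m$ copies of each anchor. Set
$$\ell=\frac{\omega\sqrt m}{4dT},\qquad X_i=\ell y_i,\qquad f_0(x)=\ell F(x/\ell),$$
with $F$ as in Definition 1. Let $Q$ be uniform on the scaled anchors. Averaging the replicates shows that $\mathcal R^*(Q)\le1/m$.

Put $\hat h(y)=\hat f(\ell y)/\ell$. After minimizing the loss over an additive constant, we see that $\hat h$ maximizes
$$\sum_{i\le T}(\varepsilon_i-\bar\varepsilon_{\rm all})\,h(y_i)-\frac\ell2\sum_{i\le T}\big((h-F)(y_i)-\overline{(h-F)}\big)^2$$
over $h\in\mathrm{Lip}(1)$. Both averages here are over all $T$ points.

The subtracted term lies between $0$ and $2d\ell T=\omega\sqrt m/2$. In the first term, split the noise into group means $\bar\varepsilon_G$ and deviations from them. The deviations contribute nothing on an anchor group, where $h$ is constant. Normalizing $h(0)=0$ shows that the first term differs from $\sum_{i\le m}\xi_ih(z_i)$ by at most
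$$H=\sqrt d\,m\sum_G|\bar\varepsilon_G-\bar\varepsilon_{\rm all}|,\qquad\text{where}\quad\mathbb EH\le(K+1)\sqrt{dm}.$$
Comparing $\hat h$ with a maximizer of $W(Z)$ gives
$$\sum_{i\le m}\xi_i\hat h(z_i)\ge W(Z)-2H-\omega\sqrt m/2 .$$

Let $\mathcal A$ be the event that $|\hat h-F|\le\eta/2$ at every anchor. On $\mathcal A$, we have $|\hat h-F|\le\eta$ on the whole cube. Thus $V=W(Z)-W_\eta(Z,F)$ is at most $2H+\omega\sqrt m/2$. Since $\mathbb EV\ge\omega\sqrt m$, it follows that on $\mathcal A$,
$$|V-\mathbb EV|+2H\ge\omega\sqrt m/2 .$$

Both maxima in $V$ are $\sqrt{dm}$-Lipschitz in the noise. The Gaussian Poincaré inequality gives $\operatorname{Var}V\le4dm$. By Markov's inequality, $\mathbb P(\mathcal A)\le4\sqrt d(K+2)/\omega$. This is at most $1/2$ when $\omega\ge\omega_0:=8\sqrt d(K+2)$. Consequently
$$\mathcal R_{\rm LS}(Q)\ge\frac1{2K}\Big(\frac{\eta\ell}2\Big)^2=\frac{c^2\omega^2}{m}$$
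for a constant $c=c(d,\eta)>0$. ∎

### C.2 Rigid clouds in dimension $d\ge3$

We move points with positive and negative noise in opposite directions. This changes the expected value of $W$ only to second order, whereas a linear target registers the move to first order. The symmetric comparison is in the style of Mermin–Wagner arguments in statistical mechanics.

**Lemma 6.** For $d\ge3$ and $m\ge2$, there is a $(\kappa/4,\ c_d\kappa^2m^{1/2-1/d})$-rigid cloud of $m$ points.

*Proof.* Let $e_1$ be the first coordinate vector, $F(z)=\kappa\,e_1\cdot z$ and $\eta=\kappa/4$. Let $U=(u_1,\dots,u_m)$ consist of independent uniform points of the cube, independent of the noise. For $v\in(0,1)$, set
$$u_i^\pm=u_i\pm v\operatorname{sign}(\xi_i)\,e_1 .$$
Let $z_i$ be $u_i^+$ with its first coordinate reduced modulo one. Given the noise, the $z_i$ are independent and uniform. So $Z$ is independent of the noise and has the law of $U$. Expectations below are over both the points and the noise.

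*The cost of the move.* By Kantorovich duality,
$$W(U)=\min_\pi\sum_{i,j}\pi_{ij}|u_i-u_j| ,$$
where $\pi\ge0$ has row sums $(\xi_i)_+$ and column sums $(-\xi_j)_+$. An optimal plan for $U$ is feasible for $U^+$ and $U^-$. On its support, $u_i^\pm-u_j^\pm=u_i-u_j\pm2ve_1$. The inequality $|p+q|+|p-q|\le2|p|+|q|^2/|p|$ gives
$$W(U^+)+W(U^-)\le2W(U)+4v^2\sum_i\frac{(\xi_i)_+}{\varrho_i},\qquad\varrho_i=\min_{j\ne i}|u_i-u_j| .$$
Since $\mathbb P(\varrho_i\le t)\le C_dmt^d$, we have $\mathbb E\varrho_i^{-1}\le C_d'm^{1/d}$. Reversing the sign of the noise exchanges $W(U^+)$ and $W(U^-)$, so they have the same mean. Hence
$$\mathbb EW(U^+)\le\mathbb EW(Z)+C_d''v^2m^{1+1/d}.\tag{6}$$

*The effect of the target.* Let $h$ be feasible for $W_\eta(Z,F)$. Replace it by the median of $F-\eta$, $h$ and $F+\eta$. The new function is $1$-Lipschitz and has the same values on $Z$, and now $q=h-F$ satisfies $|q|\le\eta$ everywhere. Then
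$$\sum_i\xi_ih(z_i)\le\sum_i\xi_iF(z_i)+\sum_i\xi_iq(u_i^+)+2\eta\sum_i|\xi_i|\mathbf 1\{z_i\ne u_i^+\},$$
$$\sum_i\xi_iq(u_i^+)\le W(U^+)-\sum_i\xi_iF(u_i)-\kappa v\sum_i|\xi_i| .$$
The two sums involving $F$ have mean zero. Given the noise, $z_i\ne u_i^+$ has probability $v$. Also $\mathbb E|\xi_i|\ge1/2$. Maximizing over $h$, taking expectations and using (6),
$$\mathbb EW_\eta(Z,F)\le\mathbb EW(Z)+C_d''v^2m^{1+1/d}-\kappa vm/4 .$$
Take $v$ to be a small multiple of $\kappa m^{-1/d}$. The gap is then at least $c_d\kappa^2m^{1-1/d}$ on average over $Z$, and hence for some realization of $Z$. ∎

Lemmas 5 and 6, with $m=\lfloor n/(K+1)\rfloor$, give $\rho_n(d,\kappa)\gtrsim n^{1/2-1/d}$.

### C.3 Rigid clouds in the plane

In the plane, the preceding argument gives only a constant $\omega$. We show instead that, in the absence of rigid clouds, gains at several scales could be added until they violate Lemma 3.

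By an affine change of the function values, Lemma 3 implies the following for any $m$ points of $[0,1]^2$:
$$\mathbb E\sup\Big\{\sum_i\varepsilon_ih(z_i):\ h\in\mathrm{Lip}(1),\ \max_i|h(z_i)|\le\sqrt2\Big\}\le C\sqrt{m\log(em)} .\tag{7}$$
Centering $h$ shows that the same bound holds for $\mathbb EW(Z)$.

We also use the theorem of Ajtai, Komlós and Tusnády (1984). It states that, for two independent samples of $N$ uniform points of $[0,1]^2$, the minimal total length of a matching between them has expectation at least $c\sqrt{N\log N}$.

**Lemma 7.** Let $\Gamma=\{0,1/M,\dots,(M-1)/M\}^2$. There is an absolute constant $c_1>0$ such that $\mathbb EW(\Gamma)\ge c_1M\sqrt{\log M}$ for all large $M$.

*Proof.* Let $N=M^2$ and $\mathcal H=\{h\in\mathrm{Lip}(1):h(0)=0\}$. Let $u_1,\dots,u_N$ be independent uniform points of the square. The matching theorem, Kantorovich duality and Gaussian symmetrization give
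$$\mathbb E\sup_{h\in\mathcal H}\sum_i\varepsilon_ih(u_i)\ge c'M\sqrt{\log M}.$$
Rounding each $u_i$ down to $\Gamma$ changes the left side by at most $\sqrt2M$. Let $N_y$ be the number of points rounded to $y$. Call $y$ heavy if $N_y>B$, for a constant $B$ to be chosen.

The site of $u_1$ holds at most two points in expectation. So the expected number of points at heavy sites is at most $2N/B$. By (7) and Jensen's inequality, these points contribute at most $C'M\sqrt{(\log M)/B}$.

Given the $u_i$, the noise at each other site $y$ sums to $\sqrt{N_y}\,\zeta_y$, where the $\zeta_y$, $y\in\Gamma$, are independent standard Gaussians. By the contraction principle, these sites contribute at most
$$\sqrt B\ \mathbb E\sup_{h\in\mathcal H}\sum_{y\in\Gamma}\zeta_yh(y)\le\sqrt B\,\big(\mathbb EW(\Gamma)+\sqrt2M\big).$$
Choose $B$ with $C'/\sqrt B\le c'/2$, and let $M$ be large. ∎

**Lemma 8.** There are $\eta,c>0$, depending only on $\kappa$, such that for all large $N$ some planar cloud of at most $N$ points is $(\eta,c\sqrt{\log N})$-rigid.

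*Proof.* Let $J\ge2$ be an integer depending only on $\kappa$, to be chosen at the end. Put
$$M=\lfloor N^{1/(2J)}\rfloor,\qquad a=\frac{1-1/J}{M},\qquad\eta=\frac{1-\kappa}{2J},\qquad\omega=\frac{\kappa c_1}4\sqrt{\log M}.$$
Define clouds in $[0,1]^2$ by
$$Z_0=\{0\},\qquad Z_{j+1}=\bigcup_{y\in\Gamma}(y+aZ_j).$$
The cloud $Z_j$ has $m_j=M^{2j}$ points, and $m_j\le N$ for $j\le J$. Distinct blocks $y+aZ_j$ are at distance at least $1/(JM)$. Write $G_j=\mathbb EW(Z_j)/\sqrt{m_j}$. Then $G_0=0$, and (7) gives
$$G_J\le C_1\sqrt{J\log M}\tag{8}$$
with an absolute constant $C_1$. Suppose that none of $Z_0,\dots,Z_{J-1}$ is $(\eta,\omega)$-rigid. We derive a contradiction.

*Separating the scales.* Fix $j<J$ and write $Z_j=(z_i)$. Index the noise on $Z_{j+1}$ as $\varepsilon_{y,i}$, with block means $\bar\varepsilon_y$. Set $\xi_{y,i}=\varepsilon_{y,i}-\bar\varepsilon_y$ and $\zeta_y=\sqrt{m_j}\,\bar\varepsilon_y$. The $\zeta_y$ are independent standard Gaussians, independent of all the $\xi_{y,i}$, and
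$$\varepsilon_{y,i}-\bar\varepsilon=\xi_{y,i}+\frac{\zeta_y-\bar\zeta}{\sqrt{m_j}} .$$

Choose $F\in\mathrm{Lip}(\kappa)$, as a measurable function of $\zeta$, to maximize $\sum_y(\zeta_y-\bar\zeta)F(y)$. This maximum has mean $\kappa\,\mathbb EW(\Gamma)$. For each block, the function $F_y(z)=F(y+az)/a$ lies in $\mathrm{Lip}(\kappa)$. Let $h_y$ attain $W_\eta(Z_j,F_y)$ for the noise $\xi_{y,\cdot}$. Since $F_y$ is independent of this noise and $Z_j$ is not rigid,
$$\mathbb E\sum_i\xi_{y,i}h_y(z_i)\ge(G_j-\omega)\sqrt{m_j}.$$

*Gluing.* Define $h(y+az_i)=a\,h_y(z_i)$. This function is $1$-Lipschitz within each block, and $|h-F|\le a\eta$ on $Z_{j+1}$. For $p,p'$ in different blocks,
$$|h(p)-h(p')|\le\kappa|p-p'|+2a\eta\le|p-p'| ,$$
because $2a\eta\le(1-\kappa)/(JM)$. So $h$ is feasible for $W(Z_{j+1})$.

The average of $h$ over block $y$ is within $a(\eta+\kappa\sqrt2)\le2/M$ of $F(y)$. Therefore
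$$W(Z_{j+1})\ge a\sum_y\sum_i\xi_{y,i}h_y(z_i)+\sqrt{m_j}\sum_y\Big((\zeta_y-\bar\zeta)F(y)-\frac2M|\zeta_y-\bar\zeta|\Big).$$
Take expectations, divide by $\sqrt{m_{j+1}}=M\sqrt{m_j}$, and apply Lemma 7. For large $M$,
$$G_{j+1}\ge\Big(1-\frac1J\Big)G_j-\omega+\kappa c_1\sqrt{\log M}-2\ge\Big(1-\frac1J\Big)G_j+\frac{\kappa c_1}2\sqrt{\log M}.$$

*Conclusion.* Since $\sum_{i<J}(1-1/J)^i\ge J/2$, iteration gives
$$G_J\ge\frac{\kappa c_1}4\,J\sqrt{\log M}.$$
This contradicts (8) once $J>(4C_1/(\kappa c_1))^2$. Hence some $Z_j$ is $(\eta,\omega)$-rigid, and $\omega\ge c\sqrt{\log N}$. ∎

Lemmas 5 and 8, with $N=\lfloor n/(K+1)\rfloor$, give $\rho_n(2,\kappa)\gtrsim\sqrt{\log n}$.

### C.4 No slack

Let $\kappa=1$, $d\ge2$ and $m=\lfloor n/2\rfloor$. Put $m$ design points at the origin and $m$ equally spaced points on a circle of radius $R$ around it. Let $f_0(x)=|x|$, and let $Q$ be the point mass at the origin. Then $\mathcal R^*(Q)\le1/m$.

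Write $a=g(0)$. For indices $i,j$ on the circle, the Lipschitz constraints are
$$g_i\le a,\qquad g_i\ge a-2R,\qquad|g_i-g_j|\le|X_i-X_j| .$$
Keep only the first family. The relaxed least squares problem has the solution $g_i=\min(\varepsilon_i,a)$, where $a$ is the root of the strictly decreasing function
$$\Phi(t)=\sum_{\text{origin}}(\varepsilon_i-t)+\sum_{\text{circle}}(\varepsilon_i-t)_+ .$$

All values of this solution are at most $\|\varepsilon\|_\infty$ in absolute value. It therefore satisfies the dropped constraints whenever $2\|\varepsilon\|_\infty$ is at most the spacing of the points on the circle. Choose $R$ so large that this has probability at least $0.9$. On that event the relaxed solution is the least squares fit.

Finally, $\mathbb E\Phi(1/8)\ge m\big((2\pi)^{-1/2}-1/4\big)\ge m/8$ and $\operatorname{Var}\Phi(1/8)\le2m$. So the root exceeds $1/8$ with probability tending to one. Thus $\mathcal R_{\rm LS}(Q)\ge1/128$ for large $n$, and $\rho_n(d,1)\gtrsim\sqrt n$. This completes the proof of Theorem 3. ∎
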